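\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\rdim}{\operatorname{rdim}}

\title{\textbf{Efficient estimation of a polytopal support\\ and the dimension of its realization space}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal asymptotic risk for estimating a polytope $P\subseteq\R^d$ from $n$ uniform points, the loss being the relative volume of the symmetric difference. This risk is $\kappa(P)/n$, with no logarithmic factor. For a generic polytope of any combinatorial type, in any dimension, $\kappa(P)$ lies between $\ln 2$ and $1.08$ times the dimension of the realization space of $P$. One estimator attains $\kappa(P)$ at every polytope and keeps the minimax rate over all convex bodies. We also remove the factor $\ln n$ from Brunel's bound for the minimum volume polytope with $r$ vertices, at every fixed support with $r$ vertices. The main tool is an identity of Efron type, in which the number of parameters replaces the number of vertices of the convex hull.
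\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent and uniformly distributed in an unknown convex body of $\R^d$, $d\geq2$. The classical estimator of this body is the convex hull of the sample, whose study goes back to R\'enyi and Sulanke \cite{RS}. Efron \cite{Efron} showed that its expected missing volume is determined by its expected number of vertices. The missing volume is of order $n^{-2/(d+1)}$ for smooth bodies and $(\ln n)^{d-1}/n$ for polytopes \cite{BL}. For a fixed polytope, B\'ar\'any and Buchta \cite{BB} found the exact constant, which is proportional to the number of flags.

Brunel \cite{Brunel} showed that the convex hull is not optimal for polytopes. If the support has at most $r$ vertices, a smallest polytope with at most $r$ vertices containing the sample has risk $O_d(r\ln n/n)$, and this rate can be attained without knowing $r$. Since these supports form a parametric family, he conjectured that the logarithm can be dropped, and he proposed to prove it by an analogue of Efron's identity. His lower bound is of order $r/n$ in the plane and $1/n$ in higher dimensions. The survey \cite[Section 2.2]{Survey} reports the same bounds and lists the logarithm as an open question.

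We ask, for the best estimator, the question that B\'ar\'any and Buchta answered for the convex hull: what is the exact asymptotic risk at a given polytope, and which feature of the polytope governs it? The answer is the dimension $\rdim(P)$ of its realization space, that is, the number of degrees of freedom of $P$ within its combinatorial type. We construct an estimator $\hat G_n$, which uses no information on the support other than convexity, such that for every polytope $P$ with $r$ vertices,
\begin{equation}\label{main}
\lim_{n\to\infty}n\,\E_P\left[\frac{|\hat G_n\triangle P|}{|P|}\right]=\kappa(P)\leq1.08\,\rdim(P)\leq1.08\,dr.
\end{equation}
The constant $\kappa(P)$ is optimal in a local minimax sense, and $\kappa(P)\geq(\ln2)\rdim(P)$ for generic $P$. The ratio of the two bounds is less than $1.56$, whatever the dimension and the combinatorial type.

The conjecture in \cite{Brunel} takes the supremum over all polytopes with at most $r$ vertices before $n$ tends to infinity. We prove that version only for simplices. In general our limits hold at every polytope, and uniformly on compact subsets of the strata defined below. We make no claim of uniformity as the polytope degenerates.

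Poisson limits and the efficiency of Bayes estimators are well known in parametric models with discontinuous densities; see Ibragimov and Has'minskii \cite{IH}, Hirano and Porter \cite{HP}, and Chernozhukov and Hong \cite{CH}. Our passage to the limit follows that scheme. It leaves the optimal risk as an implicit functional of a Poisson process, and our main contribution is to evaluate this functional up to the factor above. The closest idea known to us comes from noiseless binary classification. There, Amari \cite{Amari} found that the logarithmic prediction loss of a regular model with $D$ parameters behaves like $D/n$, and Haussler, Kearns and Schapire \cite{HKS} compared Bayes errors with information gains. We prove an exact identity of this kind for one-sided observations, and use log-concavity of the posterior to turn it into two-sided bounds on the risk.

Section \ref{sec:notation} contains the definitions. Section \ref{sec:linear} treats the limiting model, in which a boundary belongs to a linear space. Section \ref{sec:poly} deals with the minimum volume estimator and with lower bounds, and Section \ref{sec:adapt} with the estimator in \eqref{main}. The proofs are collected in Section \ref{sec:proofs}.

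\section{Notation and Definitions}\label{sec:notation}

We write $|\cdot|$ for volume, $\|\cdot\|$ for Euclidean norms and $I(\cdot)$ for indicators. Convex bodies and polytopes are compact and have nonempty interior. The class of all convex bodies in $\R^d$ is $\mathcal K$. The class of polytopes with at most $r$ vertices, with no restriction on their location, is $\mathcal P_r$. Both carry the Hausdorff topology. The convex hull of the sample is $\hat K_n$, and $n\geq d+1$ throughout. The loss and the minimax risk on a class $\mathcal U$ are
\[
\ell(G,K)=\frac{|G\triangle K|}{|K|},\qquad
\Q_n(\mathcal U)=\inf_{\tilde G_n}\sup_{K\in\mathcal U}\E_K[\ell(\tilde G_n,K)],
\]
where the infimum is over all set estimators.

Let $V_r\subseteq\R^{dr}$ be the open set of vertex lists $v=(v_1,\ldots,v_r)$ of polytopes with exactly $r$ vertices. If $P$ has the list $v$, its \emph{realization space} is the semialgebraic set of all lists with the same labelled face lattice as $v$. We denote by $\rdim(P)$ the local dimension of this set at $v$. If $P$ has $r$ vertices and $k$ facets, then
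\[
\rdim(P)\leq d\min(r,k).
\]
It equals $dr$ for simplicial polytopes, $dk$ for simple polytopes, and the number of edges plus $6$ when $d=3$ (Steinitz). For $d\geq4$, realization spaces can be highly singular; see \cite{RG}. We therefore cut them into smooth pieces.

Put $W_{dr}=V_r$. Suppose that $W_j$ is semialgebraic, closed in $V_r$ and of dimension at most $j$. Let $S_j$ be the set of points near which $W_j$ is a $j$-dimensional $C^2$ submanifold with constant labelled face lattice, and put $W_{j-1}=W_j\setminus S_j$. The set $S_j$ is semialgebraic and open in $W_j$. It contains the $j$-dimensional pieces of any smooth semialgebraic stratification of $W_j$ compatible with the face lattices \cite[Chapter 9]{BCR}. Hence $\dim W_{j-1}\leq j-1$, and the construction continues.

These sets are invariant under relabelling and under invertible affine maps. Let $\mathcal S_{r,j}$ be the set of polytopes whose lists lie in $S_j$. We call it a \emph{stratum}, and give it the measure $\sigma$ induced by the $j$-dimensional Hausdorff measure. Every polytope $P$ belongs to exactly one stratum, whose dimension is denoted by $D(P)$. Clearly $D(P)\leq\rdim(P)$, and we call $P$ \emph{generic} if equality holds. All simplicial polytopes are generic. A small neighborhood of any $P$ in its realization space has dimension $j=\rdim(P)$, and all its points outside the lower dimensional set $W_{j-1}$ are generic and belong to $S_j$.

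\section{Estimation of a boundary in a linear space}\label{sec:linear}

Let $(\X,\mu)$ be a finite measure space, and write $\mu(g)=\int g\,d\mu$ and $\|g\|_1=\mu(|g|)$. Let $\F$ be a linear space of bounded measurable functions, of dimension $D\geq1$, on which $\|\cdot\|_1$ is a norm. We observe a Poisson process $N$ with intensity
\[
I(t\leq f(x))\,\mu(dx)\,dt
\]
on $\X\times\R$, where $f\in\F$ is unknown. This is the support boundary model studied, for instance, in \cite{ReissSelk}. We write $\E_f$ for the expectation, and $\E$ when $f=0$. The notation $N\leq g$ means that $t\leq g(x)$ for all $(x,t)\in N$.

The posterior distribution for the Lebesgue measure on $\F$ is
\[
\pi_N(dg)=\frac1{Z(N)}\,e^{-\mu(g)}I(N\leq g)\,dg .
\]
We will see that $0<Z(N)<\infty$ almost surely. Let
\[
p_N(x,t)=\pi_N\{g:g(x)\geq t\},
\]
let $\hat f(x)$ be the median of $g(x)$ under $\pi_N$, and define
\[
\kappa(\F,\mu)=\E\|\hat f\|_1 .
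\]

The following identity plays the role of Efron's. Like his, it is proved by leaving out one point at a time.

\begin{theorem}\label{thm:identity}
For every $\mu$ and $\F$ as above,
\[
\E\int_\X\int_\R p_N(x,t)\ln\frac1{p_N(x,t)}\,dt\,\mu(dx)=D .
\]
\end{theorem}

\begin{theorem}\label{thm:linear}
The estimator $\hat f$ is minimax, with $\inf_{\tilde f}\sup_{f\in\F}\E_f\|\tilde f-f\|_1=\kappa(\F,\mu)$, and
\[
(\ln2)\,D\leq\kappa(\F,\mu)\leq1.08\,D .
\]
\end{theorem}

If the intensity is multiplied by $n$, rescaling $t$ shows that the minimax risk is exactly $\kappa(\F,\mu)/n$. Theorem \ref{thm:linear} is thus a counterpart, for boundaries, of the fact that the minimax prediction risk in Gaussian linear regression is proportional to the number of parameters.

\begin{remark}
The constant $\ln2$ is attained when $\F$ consists of the constant functions, for then $\pi_N$ is a shifted exponential law. If $\X=\{-1,1\}$ with counting measure and $\F=\{x\mapsto\theta x\}$, then $\pi_N$ is uniform and $\kappa=D=1$. So $1.08$ cannot be replaced by a number smaller than $1$. We do not know whether it can be replaced by $1$.
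\end{remark}

\section{Estimation of polytopes}\label{sec:poly}

\subsection{Moving the vertices}

Let $P$ have vertices $v_1,\ldots,v_r$. Let $\mu_P$ be the surface measure on $\partial P$ divided by $|P|$, and let $\nu_F$ be the outer unit normal of a facet $F$. For $u=(u_1,\ldots,u_r)\in\R^{dr}$, let $P(u)$ be the convex hull of the points $v_i+u_i$. To first order, the boundary of $P(u)$ lies above $x\in F$ at the height
\[
f_u(x)=\max\Big\{\sum_{v_i\in F}\lambda_i\langle u_i,\nu_F\rangle:\ \lambda_i\geq0,\ \sum_{v_i\in F}\lambda_i=1,\ \sum_{v_i\in F}\lambda_iv_i=x\Big\}.
\]
We treat the facets as disjoint, which changes only a null set. On each facet, $f_u$ interpolates the values $\langle u_i,\nu_F\rangle$ linearly on the simplices of some triangulation without new vertices. The normals at a vertex span $\R^d$, so $f_u=0$ only if $u=0$.

Let $T_P\subseteq\R^{dr}$ be the tangent space to the stratum of $P$. Along the stratum, the vertices of a facet stay in a common hyperplane. Differentiating this condition shows that, for $u\in T_P$, the function $f_u$ is affine on each facet. Hence $\F_P=\{f_u:u\in T_P\}$ is a linear space of dimension $D(P)$. We define
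\[
\kappa(P)=\kappa(\F_P,\mu_P).
\]
By Theorem \ref{thm:linear},
\begin{equation}\label{kappa}
(\ln2)\,D(P)\leq\kappa(P)\leq1.08\,D(P).
\end{equation}

\subsection{The logarithmic factor}

Let $\hat P_n^{(r)}$ be the estimator of \cite{Brunel}: any polytope of minimum volume among those of $\mathcal P_r$ that contain the sample. Call \emph{pattern} a choice of one triangulation, without new vertices, for each facet of $P$. Let $\tau(P)$ be the least number of patterns needed to represent all the functions $f_u$, $u\in\R^{dr}$.

\begin{theorem}\label{thm:mle}
Let $P$ have exactly $r$ vertices. For all $y>0$,
\[
\limsup_{n\to\infty}\PP_P\big[n\,\ell(\hat P_n^{(r)},P)\geq y\big]\leq2\tau(P)(4\pi)^{dr}e^{-y/4}.
\]
Moreover,
\[
\limsup_{n\to\infty}n\,\E_P\big[\ell(\hat P_n^{(r)},P)\big]\leq12dr+4\ln\tau(P).
\]
\end{theorem}

If $P$ is simplicial, in particular if $d=2$, then $\tau(P)=1$. If $d=3$, then $\tau(P)\leq4^{2r-4}$, by Euler's formula and because a $k$-gon has at most $4^{k-2}$ triangulations. In these cases the bound has the conjectured order $r/n$. In general the pattern is determined by the signs of at most $\binom r{d+1}$ linear forms in $u$, one for each set of $d+1$ vertices spanning a facet. This gives $\ln\tau(P)\leq d(d+1)r\ln r$.

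Section 3.2 of \cite{Brunel} asks for a bound on $V'_{n+1}$, the number of points among $X_1,\ldots,X_{n+1}$ that fall outside the estimator computed from the other $n$. If ties are broken symmetrically, then $\E_P[V'_{n+1}]=(n+1)\E_P|P\setminus\hat P_n^{(r)}|/|P|$. So the second bound of Theorem \ref{thm:mle} also holds for $\limsup_n\E_P[V'_{n+1}]$.

\subsection{Lower bound and local minimax risk}

\begin{theorem}\label{thm:lower}
The function $\kappa$ is continuous on each stratum. If $\mathcal U$ is a nonempty, open and relatively compact subset of a stratum, then
\[
\lim_{n\to\infty}n\,\Q_n(\mathcal U)=\sup_{P\in\mathcal U}\kappa(P).
\]
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Let $P$ be any polytope, and let $\mathcal U$ be a neighborhood of $P$ among the polytopes of the same combinatorial type. Then $\liminf_n n\,\Q_n(\mathcal U)\geq(\ln2)\rdim(P)$.
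\item[(ii)] For all $d\geq2$ and $r\geq d+1$, we have $\liminf_n n\,\Q_n(\mathcal P_r)\geq(\ln2)\,dr$.
\item[(iii)] The sequence $n\,\Q_n(\mathcal P_{d+1})$ converges, and its limit lies between $(\ln2)\,d(d+1)$ and $1.08\,d(d+1)$.
\end{enumerate}
\end{corollary}

\section{Adaptive estimation}\label{sec:adapt}

We now assume only that the support is convex. Set $L=(\ln n)^{d+2}$ and
\[
\mathcal N_n=\Big\{Q\text{ polytope}:\ \hat K_n\subseteq\operatorname{int}Q,\ \ |Q|<\Big(1+\frac Ln\Big)|\hat K_n|\Big\}.
\]
This set is almost surely nonempty, since it contains small dilations of $\hat K_n$. Let $\hat{\mathcal S}$ be the first stratum $\mathcal S_{r,j}$ that meets $\mathcal N_n$, in the lexicographic order of $(r,j)$. The intersection is open in $\hat{\mathcal S}$, bounded and semialgebraic, so its measure is positive and finite. Let $\Pi_n$ be the probability measure on $\hat{\mathcal S}\cap\mathcal N_n$ proportional to $|Q|^{-n}\sigma(dQ)$. The estimator is the majority vote
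\[
\hat G_n=\big\{y\in\R^d:\ \Pi_n\{Q:y\in Q\}\geq1/2\big\}.
\]

\begin{theorem}\label{thm:adapt}
For every polytope $P$,
\[
n\,\E_P[\ell(\hat G_n,P)]=\kappa(P)+O(n^{-1/3}),
\]
uniformly on compact subsets of each stratum. Moreover, for a constant $C_d$ depending only on $d$,
\[
\sup_{K\in\mathcal K}\E_K[\ell(\hat G_n,K)]\leq C_d\,n^{-2/(d+1)}.
\]
\end{theorem}

With \eqref{kappa}, this proves \eqref{main}. By Theorem \ref{thm:lower}, the constant cannot be improved locally uniformly, even by an estimator that knows the stratum of $P$. The rate $n^{-2/(d+1)}$ is minimax on $\mathcal K$ \cite{Brunel}.

In the plane, $\F_P$ consists of all functions that are affine on each edge, and the posterior factorizes over the edges. Thus $\kappa(P)=\kappa_1r$ for every $r$-gon, with a universal constant $\kappa_1\in[1.38,2.16]$. In dimension three, the constant is governed by the number of edges. In dimension four it need not grow with the number of faces at all. Adiprasito and Ziegler \cite{AZ} constructed infinitely many combinatorial types of $4$-polytopes whose realization spaces have dimension at most $96$, and $\kappa(P)\leq104$ for all their realizations.

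\begin{remark}
The set $\hat G_n$ need not be convex, and we make no claim about the cost of computing it.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:identity}}

Unless stated otherwise, $N$ is the process with $f=0$. Its smallest depth $\eta=\min\{|t|:(x,t)\in N\}$ is exponential with rate $\mu(\X)$. The first lemma allows nonlinear families, which are needed for Theorem \ref{thm:mle}.

\begin{lemma}\label{lem:tail}
Let $\theta\mapsto f_\theta$ be a positively homogeneous map on a Euclidean space, with $\|f_\theta-f_{\theta'}\|_\infty\leq\|\theta-\theta'\|$ and $\|f_\theta\|_1\geq c_0\|\theta\|$, where $c_0>0$. There is a random variable $R\geq1$ such that
\[
\|\theta\|\geq R\ \text{ and }\ N\leq f_\theta+1\quad\Longrightarrow\quad\mu(f_\theta)\geq c_0\|\theta\|/2,
\]
and $\PP[R>y]\leq Ce^{-cy}$. The constants depend only on $c_0$, $\mu(\X)$ and the dimension.
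\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of unit vectors with $\mu(f_\theta)<c_0/2$, and let $b=c_0/(16\mu(\X))$. If $\Sigma$ is empty, take $R=1$. For $\theta\in\Sigma$, the negative part of $f_\theta$ is bounded by $1$ and has integral at least $c_0/4$. Hence $A_\theta=\{f_\theta\leq-2b\}$ has measure at least $c_0/8$.

Take a maximal $b$-separated subset $\{\theta_k\}$ of $\Sigma$. The smallest depth $Y_k$ of a point of $N$ in $A_{\theta_k}\times\R$ is exponential with rate at least $c_0/8$. If $\theta/\|\theta\|\in\Sigma$, then $f_\theta\leq-b\|\theta\|$ on some $A_{\theta_k}$, and $N\leq f_\theta+1$ forces $b\|\theta\|\leq Y_k+1$. Take $R=1+\max_k(Y_k+1)/b$.
\end{proof}

Give $\F$ a Euclidean norm that dominates the supremum norm, and write $g(x)=\langle g,\phi(x)\rangle$. Points $x$ with $\phi(x)=0$ impose no constraint and contribute nothing to the integrals, so we discard them. The convex set $\mathcal C=\{g:N\leq g\}$ contains the ball of radius $\eta$ about $0$, and only finitely many of its defining hyperplanes meet any bounded set. Together with Lemma \ref{lem:tail}, this gives
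\begin{equation}\label{tails}
Z(N)\geq c\min(\eta,1)^D,\qquad
\int_{\mathcal C\cap\{\|g\|>y\}}e^{-\mu(g)}dg\leq Ce^{-cy}\quad(y\geq R).
\end{equation}
So $\pi_N$ is well defined, and
\begin{equation}\label{moment}
\tfrac12\|\hat f\|_\infty\leq\int\|g\|\,\pi_N(dg)\leq R+C\big(1+\ln_+(1/\eta)\big).
\end{equation}
The right side has an exponential tail.

For $h\in\F$, let $N+h=\{(x,t+h(x)):(x,t)\in N\}$. Then $Z(N+h)=e^{-\mu(h)}Z(N)$, and $\pi_{N+h}$ is the translate of $\pi_N$ by $h$. The next lemma is the usual exchange between the true parameter and a posterior draw in a translation invariant model.

\begin{lemma}\label{lem:exchange}
Let $H\geq0$ be measurable, with $H(N+h,g+h)=H(N,g)$ for all $g,h\in\F$. Then
\[
\E\int H(N,g)\,\pi_N(dg)=\E[H(N,0)].
\]
\end{lemma}

\begin{proof}
For any $\Phi\geq0$,
\[
e^{-\mu(g)}\,\E[\Phi(N)I(N\leq g)]=\E_g[\Phi(N)I(N\leq0)].
\]
Indeed, both sides equal $e^{-\mu(g_+)}$ times the mean of $\Phi$ for the Poisson process below $\min(g,0)$. Under $\E_g$, the process has the law of $N+g$. Therefore
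\begin{align*}
\E\int H(N,g)\,\pi_N(dg)&=\int\E_g\left[\frac{H(N,g)I(N\leq0)}{Z(N)}\right]dg\\
&=\E\left[H(N,0)\int\frac{e^{\mu(g)}I(N\leq-g)}{Z(N)}\,dg\right]=\E[H(N,0)].\qedhere
\end{align*}
\end{proof}

Let $\bar\mu(N)=\int\mu(g)\,\pi_N(dg)$, which is integrable by \eqref{moment}. Lemma \ref{lem:exchange}, applied to the positive and negative parts of $\bar\mu(N)-\mu(g)$, gives $\E[\bar\mu(N)]=0$.

For $t\leq0$, the hazard rate of $g(x)$ under $\pi_N$ is
\[
\lambda_N(x,t)=\frac{\int_{\mathcal C\cap\{g(x)=t\}}e^{-\mu(g)}\,d\mathcal H^{D-1}(g)}{\|\phi(x)\|\int_{\mathcal C\cap\{g(x)\geq t\}}e^{-\mu(g)}\,dg},
\qquad\text{so that}\qquad
\ln\frac1{p_N(x,t)}=\int_{-\infty}^t\lambda_N(x,s)\,ds.
\]
Apply the divergence theorem on $\mathcal C$ to the vector field $g\mapsto e^{-\mu(g)}g$. Its divergence is $(D-\mu(g))e^{-\mu(g)}$, and it decays exponentially on $\mathcal C$ by Lemma \ref{lem:tail}. Almost surely, distinct points $(x,t)\in N$ define distinct hyperplanes $\{g(x)=t\}$. On such a hyperplane, the outer normal component of $g$ is $|t|/\|\phi(x)\|$. After division by $Z(N)$, we obtain
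\begin{equation}\label{loo}
D-\bar\mu(N)=\sum_{(x,t)\in N}|t|\,\lambda_{N\setminus\{(x,t)\}}(x,t).
\end{equation}
All terms of this sum are nonnegative. Mecke's formula \cite[Chapter 4]{LP} and Tonelli's theorem give
\[
D=\E\int_\X\int_{-\infty}^0|t|\,\lambda_N(x,t)\,dt\,\mu(dx)
=\E\int_\X\int_{-\infty}^0\ln\frac1{p_N(x,t)}\,dt\,\mu(dx).
\]
The last expression is $\E[H(N,0)]$ for
\[
H(N,g)=\int_\X\int_\R I(t\leq g(x))\ln\frac1{p_N(x,t)}\,dt\,\mu(dx).
\]
This function has the invariance required in Lemma \ref{lem:exchange}, and integrating it against $\pi_N$ replaces the indicator by $p_N(x,t)$. This proves Theorem \ref{thm:identity}.

\subsection{Proof of Theorem \ref{thm:linear}}

\begin{lemma}\label{lem:1d}
If $Y$ has a log-concave density on $\R$ and $p(t)=\PP[Y\geq t]$, then
\[
(\ln2)\int_\R p\ln\frac1p\ \leq\ \int_\R\min(p,1-p)\ \leq\ 1.08\int_\R p\ln\frac1p .
\]
\end{lemma}

\begin{proof}
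For $s\in(0,1)$, let $J(s)$ be the density of $Y$ at $p^{-1}(s)$. The function $J$ is positive. It is also concave \cite{Bobkov}, since $J'(s)$ is minus the logarithmic derivative of the density at $p^{-1}(s)$. Put $\psi_c(s)=\min(s,1-s)-cs\ln(1/s)$. After the substitution $s=p(t)$, we have to find the sign of $\int_0^1\psi_c/J$. The ratio $\min(s,1-s)/(s\ln(1/s))$ increases from $0$ to $1/\ln2$ on $(0,1/2]$, and then decreases to $1$.

Let $c=\ln2$. Then $\psi_c$ changes sign once, from negative to positive, at some $s_0$. Since $s/J(s)$ is nondecreasing,
\[
\int_0^1\frac{\psi_c}J\geq\frac{s_0}{J(s_0)}\int_0^1\frac{\psi_c(s)}s\,ds=\frac{s_0}{J(s_0)}(\ln2-c)=0.
\]

Let $c=1.08$. Then $\psi_c$ is positive exactly on an interval $(s_1,s_2)$, with $0<s_1<1/2<s_2<1$. Let $A$ be the affine function that agrees with $J$ at $s_1$ and $s_2$. We have $0<A\leq J$ on $(s_1,s_2)$ and $A\geq J$ elsewhere, so $\int\psi_c/J\leq\int\psi_c/A$. The moments of $\psi_c$ are
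\[
b_k=\int_0^1s^k\psi_c(s)\,ds=\frac{1-2^{-k-1}}{(k+1)(k+2)}-\frac{1.08}{(k+2)^2}.
\]
Here $b_0=-0.02$, the numbers $b_1,\ldots,b_{11}$ are positive with sum less than $0.0197$, and $b_k<0$ for $k\geq12$.

If $A$ is nonincreasing, it is a positive multiple of $1-as$ with $0\leq a\leq1$, and $\int\psi_c(s)/(1-as)\,ds=\sum_ka^kb_k<0$. If $A$ is increasing, then $1/A$ is a mixture of indicators of intervals $(0,y)$, and it suffices to show that $\int_0^y\psi_c\leq0$ for all $y$. By the sign pattern, only $y=s_2$ needs checking. On $[1/2,1]$ we have $-\psi_c(s)\leq0.08(1-s)$. Hence $\int_0^{s_2}\psi_c\leq b_0+0.01<0$.
\end{proof}

Lemma \ref{lem:exchange} with $H(N,g)=\|\hat f-g\|_1$ gives
\begin{equation}\label{bayes}
\kappa(\F,\mu)=\E\int_\X\int_\R\min(p_N,1-p_N)\,dt\,d\mu .
\end{equation}
The density of $\pi_N$ is log-concave, and so is that of $g(x)$, by Pr\'ekopa's theorem. The two bounds now follow from Lemma \ref{lem:1d} and Theorem \ref{thm:identity}.

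By equivariance, $\hat f$ has risk $\kappa(\F,\mu)$ at every $f$. To see that it is minimax, let $B$ be the unit ball of $\F$ and take the uniform prior on $\rho B$. For $f\in\rho B$, the law of the observation has density proportional to $e^{-\mu(f)}I(N\leq f)$ with respect to the Poisson process below the level $\rho$. So the posterior is $\pi_N$ conditioned on $\rho B$. Translate by the true value $f=\rho z$. The Bayes risk becomes the average, over $z\in B$, of the right side of \eqref{bayes} with $\pi_N$ conditioned on $\rho(B-z)$. For $\|z\|<1$ these sets increase to $\F$ as $\rho\to\infty$. By Fatou's lemma, the lower limit of the Bayes risks is at least $\kappa(\F,\mu)$. Theorem \ref{thm:linear} is proved.

\subsection{Approximation near a polytope}

Fix $P$ with $r$ vertices, and write $\mu=\mu_P$ and $\nu(x)=\nu_F$ for $x\in F$. From now on, constants and the meaning of ``small'' and ``large'' may depend on $P$. By homogeneity and compactness, $\|f_u\|_1\geq c_0\|u\|$ on $\R^{dr}$. So Lemma \ref{lem:tail} applies to $u\mapsto f_u$, both on $\R^{dr}$ and on $T_P$.

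Let $\partial_\delta P$ be the set of boundary points at distance more than $2\delta$ from all facet hyperplanes but one. The other boundary points lie within $C\delta$ of a face of dimension $d-2$. For $x\in\partial_\delta P$ and $|t|\leq\delta$, the unique boundary point nearest to $x+t\nu(x)$ is $x$. Consequently, $(x,t)\mapsto x+t\nu(x)$ is injective and measure preserving on $\partial_\delta P\times[-\delta,\delta]$. Its image, which we call the \emph{collar}, covers the $\delta$-neighborhood of $\partial P$ up to a volume $O(\delta^2)$.

\begin{lemma}\label{lem:geom}
Let $\delta$ be small and $\|u\|<\delta$.
\begin{enumerate}
\item[(a)] The set $P(u)\triangle P$ lies within distance $\|u\|$ of $\partial P$. For $x\in\partial_\delta P$, there is a number $h=f_u(x)+O(\|u\|^2)$ such that, for $t\geq-\delta$, the point $x+t\nu(x)$ belongs to $P(u)$ if and only if $t\leq h$. It is an interior point if $t<h$.
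\item[(b)] We have $|P(u)|/|P|=1+\mu(f_u)+O(\|u\|^2)$ and $\ell(P(u),P)=\|f_u\|_1+O(\|u\|^2)$.
\item[(c)] If $Q\in\mathcal P_r$ and $\ell(Q,P)$ is small enough, then $Q=P(u)$ for some $u$ with $\|u\|\leq C\ell(Q,P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The support functions of $P$ and $P(u)$ differ by at most $\|u\|$ on the unit sphere. This gives the first claim. It also shows that $x-\delta\nu(x)$ is interior to $P(u)$, and that $h=\max\{t:x+t\nu(x)\in P(u)\}$ satisfies $|h|\leq\|u\|$. It remains to estimate $h$. Let $F$ be the facet containing $x$. Since $F$ has finitely many triangulations,
\begin{equation}\label{lip}
|f_u(x')-f_u(x)|=O(\|u\|^2)\qquad\text{if }x'\in F\text{ and }\|x'-x\|=O(\|u\|).
\end{equation}

Write $x+h\nu_F=\sum_i\lambda_i(v_i+u_i)$ as a convex combination. Taking the scalar product with $\nu_F$ shows that $h\leq\sum_i\lambda_i\langle u_i,\nu_F\rangle$, and that the vertices outside $F$ have total weight $O(\|u\|)$. Delete these vertices and renormalize. We get a point $x'\in F$ with $\|x'-x\|=O(\|u\|)$ and $h\leq f_u(x')+O(\|u\|^2)$.

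Conversely, let $U:F\to\R^d$ interpolate the vectors $u_i$ on a triangulation that represents $f_u$. Then $x'+U(x')\in P(u)$ and $\langle U(x'),\nu_F\rangle=f_u(x')$ for all $x'\in F$. Let $U_0$ be the component of $U$ parallel to $F$. The map $x'\mapsto x-U_0(x')$ sends the ball of $F$ with center $x$ and radius $\|u\|$ into itself. At a fixed point, which exists by Brouwer's theorem, $x+f_u(x')\nu_F\in P(u)$. So $h\geq f_u(x')$, and \eqref{lip} finishes the proof.

(b) Integrate (a) over the collar with $\delta=2\|u\|$.

(c) For convex bodies, convergence in symmetric difference implies Hausdorff convergence \cite{SW}. As $Q\to P$, each vertex of $P$ is a limit of vertices of $Q$. Since $Q$ has at most $r$ vertices, $Q=P(u)$ with $u\to0$. The bound follows from (b) and $\|f_u\|_1\geq c_0\|u\|$.
\end{proof}

In the rest of the paper, $L=(\ln n)^{d+2}$ and $\delta=L^2/n$.

\begin{lemma}\label{lem:sample}
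For large $n$, the following statements hold.
\begin{enumerate}
\item[(a)] The event $\mathcal A=\{n\,\ell(\hat K_n,P)\leq L/4\}$ has probability at least $1-n^{-2}$.
\item[(b)] The sample can be coupled with the Poisson process $N$ on $\partial P\times(-\infty,0]$ of intensity $\mu(dx)\,dt$ so that an event $\mathcal B$ of probability $1-O(L^4/n)$ has the following property. On $\mathcal B$, every $(x,t)\in N$ with $t\geq-L^2$ has $x\in\partial_\delta P$, and the corresponding points $x+t\nu(x)/n$ are exactly the sample points within distance $\delta$ of $\partial P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\alpha=(\ln n)^2/n$. By the $\varepsilon$-net theorem \cite{BEHW}, the probability that some halfspace of $\PP_P$-measure at least $\alpha$ contains no sample point is at most $2(2n+1)^{d+1}2^{-\alpha n/2}\leq n^{-2}$. Otherwise, every point of $P\setminus\hat K_n$ lies in a cap of $P$ of volume at most $\alpha|P|$. Triangulate $P$ into at most $r^{d+1}$ simplices. In each simplex, the union of the caps of volume at most $\alpha|P|$ has volume at most $C_d\,\alpha(\ln n)^{d-1}|P|$, by the wet part estimate of \cite{BL}. Hence $n\,\ell(\hat K_n,P)\leq C(\ln n)^{d+1}\leq L/4$.

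(b) A sample point falls within distance $\delta$ of $\partial P$ with probability $O(\delta)$. By Le Cam's Poisson approximation, the process of these points is within total variation distance $O(n\delta^2)$ of a Poisson process of intensity $n/|P|$ on that region. In the inner half of the collar, the coordinates $(x,t)$ turn this intensity into $\mu(dx)\,dt$. The remaining parts of both processes have expected cardinality $O(n\delta^2)=O(L^4/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mle}}

The next lemma counts vertices of a Poisson cell. The use of the Blaschke--Santal\'o inequality for this purpose is due to Schneider \cite{Schneider82}.

\begin{lemma}\label{lem:cell}
In the setting of Section \ref{sec:linear}, with $D\geq2$, let $M=\sup\{\|g\|_1:g\in\F,\ N\leq g,\ \mu(g)\leq0\}$. Then $\PP[M\geq y]\leq2(4\pi)^De^{-y/4}$ for all $y>0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:tail}, the feasible set is a bounded polyhedron. So $M$ is attained at a vertex. First consider vertices $g$ defined by $D$ linearly independent equations $g(x_i)=t_i$, with $(x_i,t_i)\in N$. If $\mu(g)\leq0$, then $\PP[N\leq g]=e^{-\mu(g_-)}\leq e^{-\|g\|_1/2}$. Apply the multivariate Mecke formula and change variables from $(t_i)$ to $g$. The expected number of such vertices with $\|g\|_1\geq y$ is at most
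\[
\frac1{D!}\int_{\X^D}|\det(\phi(x_1),\ldots,\phi(x_D))|\,d\mu^{\otimes D}\ \cdot\int_{\{\|g\|_1\geq y\}}e^{-\|g\|_1/2}\,dg .
\]
Let $B_1=\{g:\|g\|_1\leq1\}$. Its polar $B_1^\circ$ is the zonoid with support function $\|\cdot\|_1$. By the volume formula for zonoids \cite[Section 5.3]{SchneiderBook}, the first factor equals $2^{-D}|B_1^\circ|$. The second is at most
\[
e^{-y/4}\int e^{-\|g\|_1/4}dg=e^{-y/4}\,4^DD!\,|B_1|.
\]
The Blaschke--Santal\'o inequality gives $D!\,|B_1||B_1^\circ|\leq D!\,\pi^D/\Gamma(D/2+1)^2\leq(2\pi)^D$. So the expected number is at most $(4\pi)^De^{-y/4}$.

Every other vertex is a vertex of the first kind for the hyperplane $\{g\in\F:\mu(g)=0\}$. The same bound applies to these, with $D-1$ in place of $D$.
\end{proof}

For $\varepsilon\geq0$, let
\[
M_\varepsilon=\sup\{\|f_\theta\|_1:\ \theta\in\R^{dr},\ N\leq f_\theta+\varepsilon,\ \mu(f_\theta)\leq\varepsilon\}.
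\]
For small $\varepsilon$, these sets of parameters are compact and lie in the ball of radius $R$, by Lemma \ref{lem:tail}. So $M_\varepsilon$ decreases to $M_0$ as $\varepsilon\downarrow0$, almost surely and in mean. Each pattern defines a linear space of functions of dimension $dr$, and $\tau(P)$ of these spaces contain all the $f_\theta$. By Lemma \ref{lem:cell},
\[
\PP[M_0\geq y]\leq2\tau(P)(4\pi)^{dr}e^{-y/4}.
\]
Integrating, and using $dr\geq6$,
\[
\E[M_0]\leq4\big(1+\ln(2\tau(P))+dr\ln(4\pi)\big)\leq12dr+4\ln\tau(P).
\]

Since $\hat K_n\subseteq\hat P_n^{(r)}$ and $|\hat P_n^{(r)}|\leq|P|$, we have $\ell(\hat P_n^{(r)},P)\leq2\ell(\hat K_n,P)$. On $\mathcal A$, Lemma \ref{lem:geom}(c) therefore gives $\hat P_n^{(r)}=P(\theta/n)$ with $\|\theta\|\leq CL$. Fix $\varepsilon>0$. For large $n$, on $\mathcal A\cap\mathcal B$, parts (a) and (b) of that lemma give
\[
N\leq f_\theta+\varepsilon,\qquad\mu(f_\theta)\leq\varepsilon,\qquad n\,\ell(\hat P_n^{(r)},P)\leq\|f_\theta\|_1+\varepsilon\leq M_\varepsilon+\varepsilon.
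\]
Points of $N$ below the level $-L^2$ satisfy the first inequality automatically. The complement of $\mathcal A\cap\mathcal B$ has probability tending to zero, and contributes $O(L^5/n)$ to the mean of $n\,\ell(\hat P_n^{(r)},P)$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves Theorem \ref{thm:mle}.

\subsection{Proof of Theorem \ref{thm:adapt}}

Every $Q\in\mathcal N_n$ contains $\hat K_n$ and satisfies $|Q\setminus\hat K_n|\leq L|\hat K_n|/n$. By Markov's inequality, $\hat G_n$ has the same properties with $2L$ in place of $L$. So, for any convex support $K$,
\begin{equation}\label{safe}
\ell(\hat G_n,K)\leq\ell(\hat K_n,K)+2L/n .
\end{equation}
The second assertion follows, since $\sup_{K\in\mathcal K}\E_K[\ell(\hat K_n,K)]\leq C_d\,n^{-2/(d+1)}$ by \cite{Brunel}.

Let $P$ belong to the stratum $\mathcal S=\mathcal S_{r,D}$. We identify $\F_P$ with $T_P$, and use the notation $\mathcal C$, $Z$, $R$, $\eta$, $\pi_N$, $\hat f$ for this linear model. Let
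\[
\mathcal E=\mathcal A\cap\mathcal B\cap\{R\leq(\ln n)^2,\ \eta\geq n^{-1/2}\}.
\]
Then $\PP[\mathcal E^c]=O(n^{-1/2})$. In the first three steps we work on $\mathcal E$, with $n$ large.

\medskip\noindent\emph{Step 1: the selected stratum.}
On $\mathcal A$, we have $(1+L/n)|\hat K_n|\geq(1+L/(2n))|P|$. Thus $P\in\mathcal N_n$ almost surely. Moreover, every $Q\in\mathcal N_n$ satisfies $\ell(Q,P)\leq2L/n$. If such a $Q$ has at most $r$ vertices, then by Lemma \ref{lem:geom}(c) it has a vertex list close to the list $v$ of $P$. That list lies in the open set $V_r\setminus W_{D-1}$. Hence no stratum preceding $\mathcal S$ meets $\mathcal N_n$, and $\hat{\mathcal S}=\mathcal S$.

Near $v$, the stratum is a graph $\{v+u+\chi(u):u\in T_P\}$ with $\|\chi(u)\|=O(\|u\|^2)$. In this chart, $\sigma$ has density proportional to $1+O(\|u\|)$. Put
\[
Q_\theta=P\big(\theta/n+\chi(\theta/n)\big).
\]
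Then $\mathcal S\cap\mathcal N_n=\{Q_\theta:\theta\in\Theta_n\}$ for a set $\Theta_n\subseteq T_P\cap\{\|\theta\|\leq CL\}$. Let $\pi_n$ be the law of $\theta$ under $\Pi_n$.

\medskip\noindent\emph{Step 2: comparison of $\pi_n$ and $\pi_N$.}
Let $\varepsilon=L^3/n$ and $a=\varepsilon\sqrt n$. For $\|\theta\|\leq CL$, Lemmas \ref{lem:geom} and \ref{lem:sample}(b) give
\begin{gather*}
\big|\,n\ln(|Q_\theta|/|P|)-\mu(f_\theta)\big|\leq\varepsilon,\\
N\leq f_\theta-\varepsilon\ \Longrightarrow\ \hat K_n\subseteq\operatorname{int}Q_\theta\ \Longrightarrow\ N\leq f_\theta+\varepsilon .
\end{gather*}
Every $(x,t)\in N$ satisfies $a|t|\geq\varepsilon$. Also, the volume constraint in $\mathcal N_n$ holds when $\|\theta\|\leq(\ln n)^3$, because $(\ln n)^3=o(L)$. Therefore
\begin{equation}\label{sandwich}
(1-a)\mathcal C\cap\{\|\theta\|\leq(\ln n)^3\}\ \subseteq\ \Theta_n\ \subseteq\ (1+a)\mathcal C .
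\end{equation}
Write $m(A)=\int_Ae^{-\mu(f_\theta)}d\theta$, so that $m(\mathcal C)=Z$. On $\mathcal C$, Lemma \ref{lem:tail} gives $\mu(f_\theta)\geq-CR\geq-L$. By a change of scale,
\[
m((1+a)\mathcal C)\leq(1+a)^De^{aL}Z,\qquad m((1-a)\mathcal C)\geq(1-a)^De^{-aL}Z .
\]
By \eqref{tails},
\begin{equation}\label{ball}
\pi_N\{\|\theta\|>(\ln n)^3\}\leq Cn^{D/2}e^{-c(\ln n)^3}\leq1/n .
\end{equation}
With \eqref{sandwich}, these bounds give $m(\Theta_n\triangle\mathcal C)\leq CaLZ$. The density of $\pi_n$ is proportional to $(1+O(\varepsilon))e^{-\mu(f_\theta)}I(\theta\in\Theta_n)$. So the total variation distance between $\pi_n$ and $\pi_N$ is at most $\zeta=CL^4/\sqrt n$.

\medskip\noindent\emph{Step 3: comparison of the losses.}
For $x\in\partial_\delta P$, let $h_\theta(x)/n$ be the height of $Q_\theta$ above $x$, as in Lemma \ref{lem:geom}(a). Then $|h_\theta(x)-f_\theta(x)|\leq\varepsilon$ on $\Theta_n$. Let $\hat f_n(x)$ be the largest median of $h_\theta(x)$ under $\pi_n$. In the collar, $x+t\nu(x)/n$ belongs to $\hat G_n$ if and only if $t\leq\hat f_n(x)$. Outside the $\delta$-neighborhood of $\partial P$, all the voting polytopes agree with $P$. Thus
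\[
n\,\ell(\hat G_n,P)=\int_{\partial_\delta P}|\hat f_n|\,d\mu+O(L^4/n).
\]

Let $q_-<q_+$ be the quantiles of orders $1/2-\zeta$ and $1/2+\zeta$ of $f_\theta(x)$ under $\pi_N$. By Step 2, both $\hat f_n(x)$ and $\hat f(x)$ lie in $[q_--\varepsilon,q_++\varepsilon]$. Let $J$ be the concave function attached to the law of $f_\theta(x)$ in the proof of Lemma \ref{lem:1d}. By \eqref{ball}, more than half of this law lies in $[-L,L]$. So $|\hat f(x)|\leq L$ and $\sup J\geq1/(4L)$. By concavity, $J\geq1/(16L)$ on $[1/4,3/4]$, and therefore
\[
q_+-q_-=\int_{1/2-\zeta}^{1/2+\zeta}\frac{ds}{J(s)}\leq32L\zeta .
\]
Since $\mu(\partial P\setminus\partial_\delta P)=O(\delta)$, we conclude that on $\mathcal E$,
\[
n\,\ell(\hat G_n,P)=\|\hat f\|_1+O(L^5/\sqrt n).
\]

\medskip\noindent\emph{Step 4: expectations and uniformity.}
By \eqref{safe} and Lemma \ref{lem:sample}(a), the event $\mathcal E^c$ contributes $O(L/\sqrt n)$ to the mean of $n\,\ell(\hat G_n,P)$. By the exponential tail in \eqref{moment}, it also contributes $O(L/\sqrt n)$ to the mean of $\|\hat f\|_1$. Hence
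\[
n\,\E_P[\ell(\hat G_n,P)]=\kappa(P)+O(L^5/\sqrt n).
\]

Finally, let $P$ range over a compact subset of $\mathcal S$. The face lattice is locally constant. So the diameter, the inradii of $P$ and of its facets, and the distances from vertices to nonincident facet hyperplanes stay bounded above and below. The charts $\chi$ are uniformly $C^2$, and the compactness argument that identifies $\hat{\mathcal S}$ is uniform. The quantitative parts of Lemma \ref{lem:geom} were used only for displacements $u+\chi(u)$ with $u\in T_P$. For these, $f_{u+\chi(u)}$ is within $O(\|u\|^2)$ of $f_u$, which is affine on each facet. Thus \eqref{lip} and the inequality $\|f_u\|_1\geq c_0\|u\|$ hold with uniform constants, and so do all the estimates above. Theorem \ref{thm:adapt} is proved.

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}

For fixed $n$, the risk of $\hat G_n$ is continuous in $P$. Indeed, the law of the sample is continuous in total variation, and the loss is bounded by \eqref{safe}. By Theorem \ref{thm:adapt}, $\kappa$ is a locally uniform limit of continuous functions on each stratum, hence continuous. The same theorem gives $\limsup_n n\,\Q_n(\mathcal U)\leq\sup_{\mathcal U}\kappa$.

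For the lower bound, let $\mathcal S$ be the stratum containing $\mathcal U$, and let $\mathcal U'\subseteq\mathcal U$ be open and nonempty. Let $\Pi$ be the probability measure on $\mathcal U'$ proportional to $|Q|\,\sigma(dQ)$. Replace the loss by the smaller quantity $\ell(G,Q)I(Q\in\mathcal N_n)$. Its Bayes risk is minimized by choosing, for each sample, a set $G$ that minimizes
\[
\int_{\mathcal U'\cap\mathcal N_n}|G\triangle Q|\,|Q|^{-n}\sigma(dQ).
\]
By Fubini's theorem, the majority vote $G_n'$ for the measure $|Q|^{-n}\sigma(dQ)$ on $\mathcal U'\cap\mathcal N_n$ is such a set. Therefore
\[
n\,\Q_n(\mathcal U)\geq\int n\,\E_P\big[\ell(G_n',P)I(P\in\mathcal N_n)\big]\,\Pi(dP).
\]

Fix $P\in\mathcal U'$. For large $n$, Step 1 above shows that on $\mathcal A$ we have $P\in\mathcal N_n$, $\hat{\mathcal S}=\mathcal S$ and $\mathcal S\cap\mathcal N_n\subseteq\mathcal U'$. In particular, $G_n'=\hat G_n$ on $\mathcal A$. So the integrand is at least $n\,\E_P[\ell(\hat G_n,P)]-O(1/n)$, which tends to $\kappa(P)$. By Fatou's lemma,
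\[
\liminf_{n\to\infty} n\,\Q_n(\mathcal U)\geq\int\kappa\,d\Pi .
\]
Shrinking $\mathcal U'$ to an arbitrary point of $\mathcal U$ proves Theorem \ref{thm:lower}.

In part (i) of the corollary, $\mathcal U$ contains a nonempty open subset of a stratum of dimension $\rdim(P)$, as observed in Section \ref{sec:notation}. So Theorem \ref{thm:lower} and \eqref{kappa} apply. Part (ii) is the case of a simplicial polytope with $r$ vertices.

For part (iii), the simplices form the first nonempty stratum. Its measure $\sigma$ comes from the Lebesgue measure on $\R^{d(d+1)}$, which an affine map of $\R^d$ multiplies by a constant. Hence $\hat G_n$ is affine equivariant on the affine invariant event $\mathcal A$, for large $n$. All simplices are affinely equivalent, so $\kappa$ is constant on $\mathcal P_{d+1}$, and the convergence in Theorem \ref{thm:adapt} is uniform there. Theorem \ref{thm:lower} gives the matching lower bound, and \eqref{kappa} gives the stated range.

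\begin{thebibliography}{99}
\small

\bibitem{AZ} K. A. Adiprasito and G. M. Ziegler. Many projectively unique polytopes. \emph{Invent. Math.} 199 (2015).

\bibitem{Amari} S. Amari. A universal theorem on learning curves. \emph{Neural Networks} 6 (1993).

\bibitem{BB} I. B\'ar\'any and C. Buchta. Random polytopes in a convex polytope, independence of shape, and concentration of vertices. \emph{Math. Ann.} 297 (1993).

\bibitem{BL} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35 (1988).

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36 (1989).

\bibitem{Bobkov} S. G. Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} 24 (1996).

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

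\bibitem{Brunel} V.-E. Brunel. Adaptive estimation of convex and polytopal density support. arXiv:1309.6602; \emph{Probab. Theory Related Fields} 164 (2016).

\bibitem{Survey} V.-E. Brunel. Methods for estimation of convex sets. arXiv:1709.03137; \emph{Statist. Sci.} 33 (2018).

\bibitem{CH} V. Chernozhukov and H. Hong. Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica} 72 (2004).

\bibitem{Efron} B. Efron. The convex hull of a random set of points. \emph{Biometrika} 52 (1965).

\bibitem{HKS} D. Haussler, M. Kearns and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning} 14 (1994).

\bibitem{HP} K. Hirano and J. R. Porter. Asymptotic efficiency in parametric structural models with parameter-dependent support. \emph{Econometrica} 71 (2003).

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

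\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{ReissSelk} M. Rei{\ss} and L. Selk. Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} 23 (2017).

\bibitem{RS} A. R\'enyi and R. Sulanke. \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Z. Wahrsch. Verw. Gebiete} 2 (1963).

\bibitem{RG} J. Richter-Gebert. \emph{Realization Spaces of Polytopes}. Lecture Notes in Math. 1643, Springer, 1996.

\bibitem{Schneider82} R. Schneider. Random polytopes generated by anisotropic hyperplanes. \emph{Bull. London Math. Soc.} 14 (1982).

\bibitem{SchneiderBook} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition. Cambridge University Press, 2014.

\bibitem{SW} G. C. Shephard and R. J. Webster. Metrics for sets of convex bodies. \emph{Mathematika} 12 (1965).

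\end{thebibliography}

\end{document}
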